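\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\sT}{\mathsf{T}}

\title{Single-input control of an array of interacting quantum rotors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
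We study $N\geq2$ identical polar molecules (symmetric or linear rotors) pinned at distinct points, coupled by the dipole--dipole interaction and driven by one homogeneous, linearly polarized field. For every geometry we determine the strong closure of the set of propagators in the unitary group. It consists of all the unitaries that commute with the rotations of each molecule about its own axis and with the Euclidean symmetries of the array that preserve the polarization axis. Arbitrarily weak two-valued fields suffice. The analogous statement holds for every analytic interaction that does not split and depends on every azimuth. If the amplitude is unrestricted, the positions need not be known: for $N\geq3$ dipoles whose positions are random with a density, one pulse approximates any covariant position-dependent unitary, up to a phase and with probability close to one. No bound on the control time is obtained.
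\end{abstract}

\section{Introduction}

\subsection{Physical model}
Let $N\geq2$ identical rigid symmetric molecules have their centres of mass fixed at distinct points $x_1,\dots,x_N\in\R^3$. The $i$-th molecule has Euler angles $(\alpha_i,\beta_i,\gamma_i)$, and its dipole points along its axis
$$n_i=(\sin\beta_i\cos\alpha_i,\ \sin\beta_i\sin\alpha_i,\ \cos\beta_i)\in S^2 .$$
The state space is $\cH_N=L^2({\rm SO}(3)^N)$. For one molecule we set $m=-\ii\partial_\alpha$, $k=-\ii\partial_\gamma$, $\Delta_\beta=\frac1{\sin\beta}\partial_\beta\sin\beta\,\partial_\beta$, and
\begin{equation}\label{eq:Hrot}
H_{\rm rot}=AJ^2+(C-A)k^2,\qquad
J^2=-\Delta_\beta+\frac{(m-k)^2}{4\sin^2(\beta/2)}+\frac{(m+k)^2}{4\cos^2(\beta/2)} .
\end{equation}
The rotational constants $A,C>0$ are arbitrary, and the eigenvalues of $J^2$ are $j(j+1)$, $j=0,1,\dots$ Given a one-body operator $B$, we write $B^{(i)}$ for its action on the $i$-th molecule and $\Sigma(B)=\sum_iB^{(i)}$. In a field of intensity $u(t)$ polarized along $e_z$, the array evolves by
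\begin{equation}\label{eq:array}
\ii\dot\psi=\big(\Sigma(H_{\rm rot})+W-u\,\delta\,\Sigma(\cos\beta)\big)\psi,\qquad\psi\in\cH_N,
\end{equation}
where $\delta>0$ and the interaction $W$ is a real continuous function of $(n_1,\dots,n_N)$. The main example is the dipole--dipole interaction, which in a suitable unit of length reads
\begin{equation}\label{eq:dipolar}
W_x=\sum_{i<l}n_i\cdot D(x_i-x_l)\,n_l,\qquad D(v)=\frac{1}{|v|^3}\Big({\rm Id}-3\frac{vv^T}{|v|^2}\Big).
\end{equation}
Controls are piecewise constant, and $\Upsilon^{u,W}_T$ is the propagator of \eqref{eq:array} at time $T$. Linear molecules are described by the invariant subspace $L^2((S^2)^N)$, on which $k^{(1)}=\dots=k^{(N)}=0$.

Let $\Gamma$ be the compact group of the transformations $g$ of ${\rm SO}(3)^N$ that move the molecule $i$ to the site $\sigma(i)$ and replace its angles by
$$(\varepsilon_i\alpha_i+t_i,\ \beta_i,\ \varepsilon_i\gamma_i+s_i),$$
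where $\sigma$ is a permutation, $\varepsilon_i=\pm1$ and $t_i,s_i\in\R$. The axis $n_i$ becomes $o_in_i$, for an orthogonal matrix $o_i$ fixing $e_z$. We put $\rho(g)\psi=\psi\circ g^{-1}$, $g\cdot W=W\circ g^{-1}$ and
$$\Gamma_W=\{g\in\Gamma: g\cdot W=W\}.$$

The field acts identically on all the molecules, and it does not control even one of them. We ask how much control the interaction restores.

\subsection{Contribution and main results}
We call $W$ \emph{admissible} if it is real analytic on $(S^2)^N$, is normalized to have mean zero, and satisfies the following two conditions.
\begin{itemize}
\item[(W1)] There is no partition of $[N]=\{1,\dots,N\}$ into two nonempty sets $I,I'$ such that $W$ is the sum of a function of $(n_i)_{i\in I}$ and a function of $(n_i)_{i\in I'}$.
\item[(W2)] For every $i$, $\partial_{\alpha_i}W$ is not identically zero.
\end{itemize}

\begin{theorem}\label{thm:main}
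\begin{itemize}
\item[(i)] For all $g\in\Gamma$ and all $W,u,T$, one has $\Upsilon^{u,g\cdot W}_T=\rho(g)\Upsilon^{u,W}_T\rho(g)^*$. In particular, $\Upsilon^{u,W}_T$ commutes with $\rho(\Gamma_W)$.
\item[(ii)] Let $W_1,\dots,W_r$ be admissible interactions lying in distinct $\Gamma$-orbits. For $\omega=1,\dots,r$, let $U_\omega$ be a unitary operator on $\cH_N$ commuting with $\rho(\Gamma_{W_\omega})$. Then, for all real $u_0\neq u_1$, every finite set $\Psi\subset\cH_N$ and every $\epsilon>0$, there are $T>0$ and a piecewise constant $u:[0,T]\to\{u_0,u_1\}$ such that
$$\|\Upsilon^{u,W_\omega}_T\psi-U_\omega\psi\|<\epsilon,\qquad\psi\in\Psi,\quad\omega=1,\dots,r.$$
\end{itemize}
\end{theorem}

With $r=1$, the closure of the set of propagators is exactly the unitary commutant of $\rho(\Gamma_W)$. This conclusion fails whenever (W1) or (W2) fails (Remark \ref{rem:sharp}). For dipoles, the symmetries can be read from the positions.

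\begin{proposition}\label{prop:geometry}
For every $N\geq2$ and all distinct $x_1,\dots,x_N$, the interaction $W_x$ is admissible. Moreover:
\begin{itemize}
\item[(i)] $W_{x'}=g\cdot W_x$ if and only if all the $o_i$ equal one matrix $o$ and $x'_{\sigma(i)}=\pm o\,x_i+v$, with a sign and a vector $v$ independent of $i$.
\item[(ii)] An array of linear molecules with interaction $W_x$ is approximately controllable on the unit sphere of $L^2((S^2)^N)$ if and only if the identity is the only isometry of $\R^3$ that preserves $\{x_1,\dots,x_N\}$ and maps vertical lines to vertical lines. This never holds for $N=2$, and holds for almost every $x$ when $N\geq3$.
\end{itemize}
\end{proposition}

For instance, one field approximates every unitary operator on three identical linear molecules that form a scalene triangle in a plane which is neither horizontal nor vertical.

Our second theorem concerns a control chosen without knowledge of the positions. Define the local fields
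$$h_i(x)=\sum_{l\neq i}e_z\cdot D(x_i-x_l)e_z .$$
A map $x\mapsto U(x)$ into the unitary group of $\cH_N$ is \emph{covariant} if $U(x')=\rho(g)U(x)\rho(g)^*$ whenever $W_{x'}=g\cdot W_x$. By Theorem \ref{thm:main}(i), all propagators are covariant. Unitary groups always carry the strong topology.

\begin{theorem}\label{thm:unknown}
Let $N\geq3$, and let $x$ be a random configuration such that $h_1(x),\dots,h_N(x)$ are almost surely distinct. This is the case if the law of $x$ has a density. Let $x\mapsto U(x)$ be Borel and covariant. Then, for every finite set $\Psi\subset\cH_N$ and every $\epsilon>0$, there are $T>0$ and a deterministic piecewise constant $u:[0,T]\to\R$ such that, with probability at least $1-\epsilon$,
$$\min_{\theta\in\R}\ \max_{\psi\in\Psi}\|\Upsilon^{u,W_x}_T\psi-e^{\ii\theta}U(x)\psi\|<\epsilon .$$
\end{theorem}

The control depends on the law of $x$, and no bound is imposed on its amplitude. As examples, let $\phi_0,\phi_1$ be the one-body eigenstates with $k=m=0$ and $j=0,1$. One pulse takes $\phi_0^{\otimes N}$ close to $(\phi_0^{\otimes N}+\phi_1^{\otimes N})/\sqrt2$ in nearly every sample. Another excites only the molecule nearest to the centroid of the sample, whichever it is, provided it is unique.

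\subsection{A brief survey of the literature}
Arrays of polar molecules have been proposed as quantum processors, usually with finitely many rotational levels and a field that varies from site to site \cite{DeMille}. We refer to \cite{KLS} for a review. For the rotational PDE of one molecule with three fields, controllability was studied in \cite{BCS} (linear rotors), \cite{BPS} (symmetric rotors) and \cite{Pozzoli} (asymmetric rotors).

\subsubsection{Obstructions for one molecule and one field}
Chambrion and Pozzoli \cite{CP} treated one symmetric rotor with one field. The numbers $k$ and $m$ are conserved, and the sectors $(k,m)$, $(-k,-m)$, $(m,k)$, $(-m,-k)$ have related dynamics. Unrelated sectors are simultaneously approximately controllable, because the first two Stark corrections detect $km$ and $k^2+m^2$. Their proof uses explicit spectral data and the non-resonance criterion of \cite{BCCS}. Such data are not available for an array. The two invariants $km$ and $k^2+m^2$ nevertheless remain decisive, in Lemma \ref{lem:intertwine} below.

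\subsubsection{Global control of identical subsystems}
Computation without individual addressing goes back to Lloyd \cite{Lloyd}. Hu et al.\ \cite{Hu} showed that reflection is the only obstruction to the universality of a globally driven qubit chain, and conjectured an extension to graphs. Almost all connected graphs are universal (see \cite{Mao} and \cite[Fact 1]{GMGZ}). However, Gargiulo, Menta, Giovannetti and Zeier \cite{GMGZ} disproved the conjecture: some graphs without automorphisms have hidden symmetries. Furthermore, in finite dimension, local symmetric Hamiltonians need not generate all symmetric unitaries \cite{Marvian}.

\subsubsection{Novelty of the contribution}
Neither phenomenon occurs for rotors with an admissible interaction, even with a single input. We know of no published classification for the single-input PDE of interacting molecules. Ours covers every $N\geq2$ and every dipolar geometry, with no spectral or genericity assumption. Theorem \ref{thm:unknown} treats a continuum of drifts, for which recurrence cannot be used to reverse time.

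The new tools are a test that uses the infinitely many levels of a molecule as labels (Theorem \ref{thm:test}), a description of the possible symmetries (Lemma \ref{lem:intertwine}), and a reversal of an unknown dipolar interaction by one field (Section \ref{sec:unknown}).

Several ideas are borrowed. The use of recurrence with Trotter's formula is standard \cite{Keyl,Lonigro}. The generation of phases, transports and dilations by conjugating the drift comes from \cite{DN,CP2,BP1,BP2}. The passage from a Lie algebra containing a large special linear algebra to an associative algebra is familiar from root-graded Lie algebras \cite{BM}. In Section \ref{sec:unknown} we generate polynomials of an unknown parameter by brackets, as in \cite{LK}, and invert a Hamiltonian by group averaging, as in \cite{WRJB}.

\subsection{Content of the paper}
Section \ref{sec:known} presents the abstract test and then applies it to prove Theorem \ref{thm:main} and Proposition \ref{prop:geometry}. Section \ref{sec:unknown} contains the proof of Theorem \ref{thm:unknown}.

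\section{Approximate controllability of an array: a relabelling approach}\label{sec:known}

\subsection{Forward and reversible Hamiltonians}
Let $\cS$ be a closed subsemigroup, containing the identity, of the unitary group of a separable Hilbert space $\fH$. Then $\cG=\cS\cap\cS^{-1}$ is a closed group. For the basic facts on operator topologies and von Neumann algebras we refer to \cite[Chapter II]{Takesaki}.

\begin{definition}
A self-adjoint operator $Y$ is \emph{forward} if $e^{-\ii tY}\in\cS$ for all $t\geq0$. It is \emph{reversible} if $Y$ and $-Y$ are forward. We denote by $\fL$ the complex span of the bounded reversible operators.
\end{definition}

\begin{lemma}\label{lem:rules}
\begin{itemize}
\item[(a)] If $Y,Y'$ are forward and $Y+Y'$ is essentially self-adjoint on a subspace of $D(Y)\cap D(Y')$, then its closure is forward.
\item[(b)] If $Y$ is forward and $U\in\cG$, then $UYU^*$ is forward.
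\item[(c)] If the $Y_n$ are forward, $Y$ is self-adjoint and $Y_n\psi\to Y\psi$ for all $\psi$ in a core of $Y$, then $Y$ is forward.
\item[(d)] An element of $\cS$ with a basis of eigenvectors belongs to $\cG$. Hence a forward operator with a basis of eigenvectors is reversible.
\item[(e)] A weak limit of uniformly bounded forward operators is forward. The space $\fL$ is $\sigma$-weakly closed, and is stable under adjoints, commutators and conjugation by $\cG$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (a) is Trotter's formula \cite[Theorem VIII.31]{RS}, and (b) is clear. For (c), the identity
$$\big((Y_n-\ii)^{-1}-(Y-\ii)^{-1}\big)(Y-\ii)\psi=(Y_n-\ii)^{-1}(Y-Y_n)\psi$$
gives strong resolvent convergence, hence convergence of the groups \cite[Theorem VIII.21]{RS}. For (d), compactness of tori gives $U^{n_p}\to{\rm Id}$ for some integers $n_p\geq1$, so that $U^{n_p-1}\to U^{-1}$.

For (e), the forward operators in a closed ball form a convex, strongly closed set, which is therefore weakly closed. The Krein--\v Smulian theorem shows that $\fL$ is $\sigma$-weakly closed. It is stable under conjugation by (b). Commutators are obtained by differentiating $e^{-\ii tY}Y'e^{\ii tY}$ at $t=0$.
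\end{proof}

\subsection{A controllability test for identical subsystems}\label{sec:test}
Let $\fH=\cK^{\otimes N}\otimes\cF$, where $\cK$ is infinite-dimensional with orthonormal basis $(e_a)_{a\geq1}$. We call the indices $a$ \emph{labels}. We set $E_{ab}=|e_a\rangle\langle e_b|$ and $e_d=e_{d_1}\otimes\dots\otimes e_{d_N}$ for a list of labels $d$. In this subsection we assume that
\begin{equation}\label{eq:global}
\Sigma(B)\in\fL\quad\text{for all }B\in B(\cK).
\end{equation}
Equivalently, $U^{\otimes N}\in\cG$ for every unitary $U$ of $\cK$.

\begin{definition}
Let $\emptyset\neq S\subset[N]$. An \emph{$S$-coefficient} is a family $X=(X_\iota)$ of bounded operators on $\cF$, indexed by the injections $\iota:S\to[N]$. We write $X_\circ$ for the member indexed by the inclusion. Given $2|S|$ distinct labels $a_s,b_s$, $s\in S$, we set
$$\sT_{ab}(X)=\sum_\iota\Big(\prod_{s\in S}E_{a_sb_s}^{(\iota(s))}\Big)\otimes X_\iota .$$
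The coefficient $X$ is \emph{available} if $\sT_{ab}(X)\in\fL$.
\end{definition}

Thus $\sT_{ab}(X)$ finds sites carrying the labels $b_s$, relabels them $a_s$, and acts on $\cF$ according to where it found them. Availability does not depend on the choice of labels, since permutations of the labels are unitaries of $\cK$.

\begin{definition}
A \emph{chain} is a finite sequence of available coefficients $X^1,\dots,X^n$, on sets $S_1,\dots,S_n$ covering $[N]$, such that $S_p$ meets $S_1\cup\dots\cup S_{p-1}$ for $p=2,\dots,n$. Its \emph{product} is $X^1_\circ\cdots X^n_\circ$.
\end{definition}

For a permutation $\sigma$, let $\sigma_\cK$ be the permutation of the factors of $\cK^{\otimes N}$ such that $\sigma_\cK B^{(i)}\sigma_\cK^{-1}=B^{(\sigma(i))}$.

\begin{theorem}\label{thm:test}
Assume \eqref{eq:global}, and assume that no nonzero vector of $\cF$ is annihilated by the products of all chains. Let $\cM$ be the von Neumann algebra generated by the operators $\sT_{ab}(X)$ with $X$ available.
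\begin{itemize}
\item[(i)] $\cM\subset\fL$. Hence every unitary element of $\cM$ belongs to $\cG$.
\item[(ii)] Every $\Lambda$ in the commutant $\cM'$ has the form $\sum_\sigma\sigma_\cK\otimes\Lambda_\sigma$, where
\begin{equation}\label{eq:commutant}
\Lambda_\sigma X_\iota=X_{\sigma\circ\iota}\Lambda_\sigma\quad\text{for all available $X$ and all $\iota$}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
The algebra $\cM$ contains $\Sigma(E_{ab})$ for $a\neq b$. Taking commutators, it contains $\Sigma(E_{aa}-E_{bb})$, and letting $b\to\infty$ it contains $\Sigma(E_{aa})$. So it contains every $\Sigma(B)$ and every $U^{\otimes N}$.

\textbf{Step 1: coefficients can be multiplied.} Let $X,X'$ be available on sets $S,S'$ with $S\cap S'\neq\emptyset$. We claim that the $(S\cup S')$-coefficient $X''_\iota=X_{\iota|S}X'_{\iota|S'}$ is available. Choose distinct labels $a_s,b_s$ for $s\in S\cup S'$ and $c_s$ for $s\in S\cap S'$.
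\begin{itemize}
\item Let $\sT'\in\fL$ be the operator with coefficient $X'$ that relabels $b_s\to c_s$ on $S\cap S'$ and $b_s\to a_s$ on $S'\setminus S$.
\item Let $\sT\in\fL$ be the operator with coefficient $X$ that relabels $c_s\to a_s$ on $S\cap S'$ and $b_s\to a_s$ on $S\setminus S'$.
\end{itemize}
Take $\zeta=e_d\otimes\xi$, where $d$ contains no label $c_s$. Then $\sT\zeta=0$. In each term of $\sT'\zeta$, the label $c_s$ occurs only where $\sT'$ has placed it, and the labels $b_s$ with $s\in S\setminus S'$ occur only at untouched sites. Hence $[\sT,\sT']\zeta=\sT_{ab}(X'')\zeta$. As all the $c_s$ tend to infinity, $[\sT,\sT']$ stays bounded and converges strongly to $\sT_{ab}(X'')$. This proves the claim.

By induction, the product of a chain equals $X_\circ$ for an available $[N]$-coefficient $X$.

\textbf{Step 2: $\fL$ contains an ideal of $\cM$.} Let $X$ be an available $[N]$-coefficient and fix $b$. Let $M,M_1$ be finite, possibly empty, products of generators of $\cM$. Choose labels $a_s$ that occur neither in $b$ nor in these generators, and put $Y=\sT_{ab}(X)$.

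On the range of $Y$, all $N$ sites carry labels from $a$. So each factor $\sT$ of $M$ or $M_1$ annihilates this range. Consequently $Y'\sT=[Y',\sT]$ whenever the range of $Y'$ is contained in that of $Y$. By induction, $YM$ and $YM_1$ belong to $\fL$, and so does
$$[(YM_1)^*,YM]=M_1^*Y^*YM-YMM_1^*Y^* .$$
The operator
$$Y^*Y=\sum_\iota\Big(\prod_sE_{b_sb_s}^{(\iota(s))}\Big)\otimes X_\iota^*X_\iota=:\mathsf R_b(X)$$
does not depend on $a$, whereas $Y^*\to0$ strongly as the $a_s$ tend to infinity. Therefore $M_1^*\mathsf R_b(X)M\in\fL$.

The set of generators is stable under adjoints. Hence the $\sigma$-weakly closed span of all the operators $M_1^*\mathsf R_b(X)M$ is a two-sided ideal of $\cM$ contained in $\fL$. Such an ideal equals $z\cM$ for a central projection $z$.

\textbf{Step 3: $z={\rm Id}$.} Let $z\zeta=0$. Since $z$ commutes with $U^{\otimes N}$, we have $\mathsf R_b(X)U^{\otimes N}\zeta=0$ for every unitary $U$. So the component of $U^{\otimes N}\zeta$ along $e_b$, which is a vector of $\cF$, is annihilated by $X_\circ$ for all available $[N]$-coefficients $X$. It vanishes by Step 1 and the hypothesis.

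Thus $\zeta$ is orthogonal to $f_1\otimes\dots\otimes f_N\otimes\cF$ for every orthonormal family $f_1,\dots,f_N$. These products are total in $\cK^{\otimes N}$: identify $\cK$ with $L^2(\R)$ and take normalized indicators of disjoint intervals. Hence $\zeta=0$ and $\cM\subset\fL$. Since each unitary of $\cM$ is $e^{\ii Y}$ with $Y=Y^*\in\cM$, (i) follows.

\textbf{Step 4: the commutant.} The operators $\Sigma(B)$ generate all symmetric tensors over $B(\cK)$, and these are weakly dense in the commutant of the $\sigma_\cK$ (Schur--Weyl duality). So $\Lambda=\sum_\sigma\sigma_\cK\otimes\Lambda_\sigma$. Write $E^\iota=\prod_sE^{(\iota(s))}_{a_sb_s}$. The equation $[\Lambda,\sT_{ab}(X)]=0$ reads
$$\sum_{\sigma,\iota}\sigma_\cK E^\iota\otimes(\Lambda_\sigma X_\iota-X_{\sigma\circ\iota}\Lambda_\sigma)=0 .$$
Given $\iota$, apply this to $e_d\otimes\xi$, where the labels in $d$ are distinct, differ from the $a_s$, and satisfy $d_{\iota(s)}=b_s$. Only this $\iota$ contributes, and the vectors $\sigma_\cK E^\iota e_d$ are orthonormal. This gives \eqref{eq:commutant}.
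\end{proof}

We shall also use two elementary facts.
\begin{itemize}
\item[(F1)] If $Q$ is an isometry of $\cK$ and $Y$ is bounded and forward, then $(Q^*)^{\otimes N}YQ^{\otimes N}$ is forward. Indeed, $Q$ is a strong limit of unitaries, so \eqref{eq:global} and Lemma \ref{lem:rules}(b),(e) apply.
\item[(F2)] A $\sigma$-weakly closed subspace of $B(\cK)$ that is stable under unitary conjugation and contains $|f\rangle\langle f'|$ for one orthonormal pair $f,f'$ equals $B(\cK)$. Indeed, a trace class operator annihilating it is diagonal in every basis, hence scalar, hence zero.
\end{itemize}

\subsection{One-body operations in the presence of the interaction}\label{sec:onebody}
We now fix a setting that serves for both theorems. Let $\Omega$ be a finite set or a Borel subset of a Euclidean space, with a probability measure. Let $\omega\mapsto W_\omega$ be a bounded Borel map into a finite-dimensional space of analytic functions, with every $W_\omega$ admissible. Put
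$$\fH=L^2(\Omega)\otimes\cH_N=\cK^{\otimes N}\otimes\cF,\qquad\cK=L^2((0,\pi),\sin\beta\,d\beta),\qquad\cF=L^2(\Omega\times\mathbf T^N_\alpha\times\mathbf T^N_\gamma).$$
On $\fH$, let $W$ denote multiplication by $W_\omega$, and set
$$H_0=\Sigma(H_{\rm rot}),\quad H=H_0+W,\quad V=\Sigma(\cos\beta),\quad w_0(\omega)=W_\omega(e_z,\dots,e_z),\quad W^0=W-w_0 .$$
Let $\cZ$ be the von Neumann algebra of bounded functions of $(m-k)^2$ and $(m+k)^2$, and let $\cB=B(\cK)\bar\otimes\cZ$, which acts on one molecule.

\begin{proposition}\label{prop:onebody}
Assume that $H$ is forward and that $V$ and $\Sigma(\sin^2\beta)$ are reversible. Then $\Sigma(\cB)\subset\fL$, and the operators $W+(C-A)\Sigma(k^2)$ and $w_0+(C-A)\Sigma(k^2)$ are forward.
\end{proposition}
\begin{proof}
Let $\cD\subset D(H)$ be spanned by the products of an element of $L^2(\Omega)$, a function in $C_c^\infty((0,\pi)^N)$ and a Fourier mode in $(\alpha,\gamma)$. All limits, and all sums of two unbounded operators, are taken on $\cD$. It is a core for each resulting operator. Indeed, up to a bounded term, each of them acts on every Fourier mode as the generator of a complete smooth flow, a locally bounded multiplication operator, a Euclidean Laplacian or a harmonic oscillator.

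\textbf{Step 1: phases and transports.} Let $f(\beta)$ be a real polynomial in $\cos\beta$. Then
\begin{equation}\label{eq:conj}
e^{\ii\lambda\Sigma(f)}He^{-\ii\lambda\Sigma(f)}=H+\lambda G_f+\lambda^2A\,\Sigma(f'^2),\qquad G_f=\ii A\,\Sigma(2f'\partial_\beta+\Delta_\beta f).
\end{equation}
Suppose that $\Sigma(f)$ and $\Sigma(f'^2)$ are reversible. Then $H+\lambda G_f$ is forward for all real $\lambda$. Dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$, we see that $G_f$ is reversible. Its group is $U_t^{\otimes N}$, where $U_t$ is the unitary change of variable on $\cK$ along the flow of $2Af'\partial_\beta$.

This applies to $f=\cos\beta$, whose flow consists of the dilations of $r=\tan(\beta/2)$. Conjugating by this flow and differentiating, we find that the space of polynomials $q(z)$ for which $\Sigma(q(\cos\beta))$ is reversible is stable under $q\mapsto(1-z^2)q'$. It contains $z$, and the map raises positive degrees by one, so it contains $(1-z^2)\R[z]$. By uniform approximation and then truncation, $\Sigma(f)$ is reversible for every real continuous $f$ on $(0,\pi)$.

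\textbf{Step 2: all unitaries of $\cK$.} Step 1 now applies to $f=\sin^2\beta$, whose flow consists of the dilations of $y=\cot\beta$. Identify $\cK$ with $L^2(\R,dy)$ by the unitary change of variable. On each Fourier mode, $H_{\rm rot}$ becomes $-A(1+y^2)^2\partial_y^2$ plus lower order terms with smooth coefficients.

Conjugate $H$ by the dilation $y\mapsto\eta y$, multiply by $\eta^2$ and let $\eta\to0$. The bounded term $W$ disappears, and $\Sigma(-\partial_y^2)$ is forward. Hence $\Sigma(-\partial_y^2+y^2)$ is forward, and it is reversible by Lemma \ref{lem:rules}(d).

The oscillator rotates the phase plane. Conjugating $\Sigma(e^{\ii sy})\in\fL$ by its group, we obtain $\Sigma(B)\in\fL$ for every Weyl operator $B=e^{\ii sy+t\partial_y}$. The span of the Weyl operators is an irreducible $*$-algebra, so it is $\sigma$-weakly dense in $B(\cK)$. This proves \eqref{eq:global}.

\textbf{Step 3: the two poles.} By Step 2, $\Sigma(\Delta_\beta)$ is reversible for any self-adjoint realization of $\Delta_\beta$ in $\cK$. So, by \eqref{eq:Hrot},
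$$H+A\Sigma(\Delta_\beta)=\frac A4\Sigma\big((1+r^{-2})(m-k)^2+(1+r^2)(m+k)^2\big)+(C-A)\Sigma(k^2)+W$$
is forward. Conjugate by $r\mapsto\eta^{\pm1}r$, multiply by $\eta^2$ and let $\eta\to0$. This shows that $\Sigma(r^{-2}(m-k)^2)$ and $\Sigma(r^2(m+k)^2)$ are forward.

By a change of variable, both $r^{-2}$ and $r^2$ are unitarily equivalent in $\cK$ to $r^{-1/n}(1+r^n)^{-1}$. As $n\to\infty$, this function tends almost everywhere, and locally boundedly, to the indicator $\Pi$ of $\{r<1\}$. So the operators $\Sigma(\Pi\,(m\pm k)^2)$ are forward. They have integer spectrum and are therefore reversible.

Let $E=|f\rangle\langle f'|$ with unit vectors $f\in{\rm ran}\,\Pi$ and $f'\in\ker\Pi$. Conjugating $\Sigma(E)$ by the two groups just obtained gives
$$\Sigma\big(E\otimes e^{\ii s(m-k)^2+\ii t(m+k)^2}\big)\in\fL,\qquad s,t\in\R .$$
Hence $\Sigma(E\otimes Z)\in\fL$ for all $Z\in\cZ$. By (F2), $\Sigma(\cB)\subset\fL$.

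\textbf{Step 4: the interaction.} On the mode $(k,m)$, put $p=|m-k|$ and $q=|m+k|$. The eigenfunctions of $J^2$ are $\sin^p(\beta/2)\cos^q(\beta/2)P_n^{(p,q)}(\cos\beta)$, with $P_n^{(p,q)}$ the Jacobi polynomials and $j=n+(p+q)/2$. So $e^{\ii tJ^2}\in\cB$ and $\Sigma(J^2)$ is reversible. Therefore $H-A\Sigma(J^2)=W+(C-A)\Sigma(k^2)$ is forward. Conjugating by $r\mapsto\eta r$ and letting $\eta\to0$ replaces $W$ by $w_0$.
\end{proof}

\subsection{Absence of hidden symmetries}\label{sec:hidden}
We keep the setting of Section \ref{sec:onebody} and often omit $\omega$. For $S\subset[N]$, let $W^{[S]}$ be obtained from $W^0$ by setting $n_i=e_z$ for all $i\notin S$. Put
$$W_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}W^{[S']},\qquad\text{so that}\qquad W^0=\sum_{S\neq\emptyset}W_S .$$
The function $W_S$ depends only on $(n_i)_{i\in S}$. For $\theta\in(0,\pi)^S$, define the $S$-coefficient $X^{S,\theta}$ as follows. The operator $X^{S,\theta}_\iota$ is multiplication by the function of $(\omega,\alpha)$ obtained from $W_{\iota(S)}$ by setting $\beta_{\iota(s)}=\theta_s$ for $s\in S$.

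\begin{lemma}\label{lem:available}
If \eqref{eq:global} holds and $W^0\in\fL$, then every $X^{S,\theta}$ is available, and the hypothesis of Theorem \ref{thm:test} on chains is satisfied.
\end{lemma}
\begin{proof}
Let $\vartheta$ be a map from the labels to $[0,\pi]$ with finitely many values. Let $W^0(\vartheta)$ act on $e_d\otimes\cF$ as $W^0$ evaluated at $\beta_i=\vartheta(d_i)$. Choose unit vectors $f_a\in\cK$ with pairwise disjoint supports, that of $f_a$ lying within $\eta$ of $\vartheta(a)$, and let $Qe_a=f_a$. The operator $(Q^*)^{\otimes N}W^0Q^{\otimes N}$ is diagonal in the labels. By uniform continuity it tends in norm to $W^0(\vartheta)$ as $\eta\to0$. By (F1), $W^0(\vartheta)\in\fL$.

Take distinct labels $a_s,b_s,c_s$, $s\in S$. For $S'\subset S$, let $\vartheta_{S'}(c_s)=\theta_s$ if $s\in S'$, and let $\vartheta_{S'}$ vanish on all other labels. The operator
$$Y=\sum_{S'\subset S}(-1)^{|S\setminus S'|}W^0(\vartheta_{S'})\in\fL$$
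is diagonal in the labels. It vanishes on $e_d\otimes\cF$ unless every $c_s$ occurs in $d$. If each $c_s$ occurs exactly once, at the site $\iota(s)$, it acts as $X_\iota^{S,\theta}$.

Form the iterated commutator of $Y$ with the $2|S|$ operators $\Sigma(E_{a_sc_s})$ and $\Sigma(E_{c_sb_s})$. Between vectors carrying no label $c_s$, only one term of its expansion contributes, namely
$$\pm\prod_s\Sigma(E_{a_sc_s})\ Y\ \prod_s\Sigma(E_{c_sb_s}),$$
and its matrix elements there are those of $\pm\sT_{ab}(X^{S,\theta})$. Letting the $c_s$ tend to infinity, we obtain $\sT_{ab}(X^{S,\theta})$ as a bounded weak limit of elements of $\fL$.

Fix $\omega$. By (W1), the sets $S$ with $W_S\not\equiv0$ contain a sequence $S_1,\dots,S_n$ covering $[N]$ in which each set meets the union of the previous ones. For each $p$ there is a rational $\theta^p$ such that $X_\circ^{S_p,\theta^p}$ is a nonzero analytic function of $\alpha$. The product of this chain is then nonzero for almost every $\alpha$. Only countably many chains arise as $\omega$ varies, so their products have trivial common kernel in $\cF$.
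\end{proof}

Call a function of $(\omega,\alpha)$ \emph{regular} if it is a finite sum of products of a real bounded Borel function of $\omega$ and a real analytic function on $\mathbf T^N$. We say that $K\in B(\cF)$ \emph{intertwines} the pair $(f,\tilde f)$ if $fK=K\tilde f$. We shall use two rules for real bounded functions.
\begin{itemize}
\item If $K$ intertwines countably many pairs $(f_n,\tilde f_n)$, then it intertwines $\big(F((f_n)_n),F((\tilde f_n)_n)\big)$ for every bounded Borel $F$. This follows from the polynomial case by the monotone class theorem.
\item If $K$ intertwines $(f,\tilde f)$ and $(fh,\tilde f\tilde h)$, and $f\neq0$ almost everywhere, then it intertwines $(h,\tilde h)$. Indeed, $f(hK-K\tilde h)=0$.
\end{itemize}
From now on we write $m_i,k_i$ for $m^{(i)},k^{(i)}$.

\begin{lemma}\label{lem:intertwine}
Let $K\in B(\cF)$ commute with $Z^{(i)}$ for all $Z\in\cZ$ and all $i$. Assume that $K$ intertwines a pair $(w,\tilde w)$ of regular functions such that all $\partial_{\alpha_i}w$ and $\partial_{\alpha_i}\tilde w$ are nonzero almost everywhere. Then $K=\sum_{\varepsilon\in\{\pm1\}^N}K_\varepsilon$, where each $K_\varepsilon$ intertwines every pair of functions that $K$ does, and, for every $i$,
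\begin{equation}\label{eq:equiv}
e^{\ii(tm_i+sk_i)}K_\varepsilon=K_\varepsilon\,e^{\ii\varepsilon_i(tm_i+sk_i)},\qquad s,t\in\R .
\end{equation}
\end{lemma}
\begin{proof}
Put $g_i=\partial_{\alpha_i}w$ and $\chi_i={\rm sgn}\,g_i$, and define $\tilde g_i,\tilde\chi_i$ from $\tilde w$ in the same way. The maps $\Theta_iL=\chi_iL\tilde\chi_i$ are commuting involutions of $B(\cF)$. They preserve the property of intertwining a given pair of functions. Set
$$K_\varepsilon=\prod_i\frac{1+\varepsilon_i\Theta_i}2\,K .$$
It remains to prove \eqref{eq:equiv}. Fix $i$ and write $\partial=\partial_{\alpha_i}$.

\textbf{Step 1: $(1+\varepsilon_i\Theta_i)K$ satisfies \eqref{eq:equiv} for the index $i$.} The operators $K$ and $K^*$ commute with $m_l^2+k_l^2$ and $m_lk_l$ for all $l$. In particular they preserve $C^\infty(\mathbf T^{2N},L^2(\Omega))$, on which we compute. For regular $f,h$,
$$[m_i^2+k_i^2,f]=-2\ii(\partial f)m_i-\partial^2f,\qquad[m_ik_i,f]=-\ii(\partial f)k_i,\qquad\big[[m_i^2+k_i^2,f],h\big]=-2\,\partial f\,\partial h .$$
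The last identity with $f=h=w$ shows that $K$ intertwines $(g_i^2,\tilde g_i^2)$. With $f=w$ and $h=g_i^2$, it shows that $K$ intertwines $(g_i^2\partial g_i,\tilde g_i^2\partial\tilde g_i)$, hence $(\partial g_i,\partial\tilde g_i)$. The first two identities then give
$$g_im_iK=K\tilde g_im_i,\qquad g_ik_iK=K\tilde g_ik_i .$$
Since $K|\tilde g_i|=|g_i|K$ and $|g_i|$ is injective, it follows that
$$m_iK=(\Theta_iK)m_i,\qquad k_iK=(\Theta_iK)k_i .$$
The same argument for $K^*$, with $w$ and $\tilde w$ exchanged, gives $m_iK^*=(\Theta_iK)^*m_i$ and $k_iK^*=(\Theta_iK)^*k_i$. Therefore $L=(1+\varepsilon_i\Theta_i)K$ satisfies
$$\langle m_i\xi',L\xi\rangle=\varepsilon_i\langle\xi',Lm_i\xi\rangle$$
for smooth $\xi,\xi'$, and likewise for $k_i$. Testing on Fourier modes proves the claim.

\textbf{Step 2: the maps $\Theta_l$ preserve this property.} Let $L$ satisfy \eqref{eq:equiv} for the index $i$ and intertwine $(g_l^2,\tilde g_l^2)$. Write $\tau_t=e^{\ii tm_i}$, and $f^t=\tau_tf\tau_{-t}$ for the translate of a function $f$. If $L$ intertwines a regular pair $(f,\tilde f)$, then it intertwines $(f^t,\tilde f^{\varepsilon_it})$, and hence $(\partial f,\varepsilon_i\partial\tilde f)$.

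Put $f_n=g_l\,\partial^ng_l$ and $\tilde f_n=\tilde g_l\,(\varepsilon_i\partial)^n\tilde g_l$. We have
$$2f_1=\partial f_0,\qquad f_0f_{n+1}=f_0\,\partial f_n-f_1f_n,$$
and the $\tilde f_n$ satisfy the same relations with $\varepsilon_i\partial$ in place of $\partial$. By induction, $L$ intertwines every $(f_n,\tilde f_n)$.

For small $t$ the Taylor series converge uniformly, so $L$ intertwines $(g_lg_l^t,\ \tilde g_l\tilde g_l^{\varepsilon_it})$. Taking signs gives $\chi_l\chi_l^tL=L\tilde\chi_l\tilde\chi_l^{\varepsilon_it}$. Hence
$$\tau_t(\Theta_lL)\tau_{-\varepsilon_it}=\chi_l^tL\tilde\chi_l^{\varepsilon_it}=\Theta_lL .$$
The group law extends this to all $t$. Also, $e^{\ii sk_i}$ commutes with $\chi_l$ and $\tilde\chi_l$. So $\Theta_lL$ satisfies \eqref{eq:equiv} for the index $i$.

By Step 1, $K$ intertwines all the pairs $(g_l^2,\tilde g_l^2)$. We may thus apply the factors $1+\varepsilon_l\Theta_l$, $l\neq i$, one after another to $(1+\varepsilon_i\Theta_i)K$, which proves \eqref{eq:equiv}.
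\end{proof}

Let $\mathcal C$ be the Banach space of real continuous functions on $(S^2)^N$ with mean zero.

\begin{theorem}\label{thm:covariant}
Assume that $\Sigma(\cB)\subset\fL$ and $W^0\in\fL$. Let $\mathbf U$ be a Borel map from $\mathcal C$ to the unitary group of $\cH_N$ such that $\mathbf U(g\cdot F)=\rho(g)\mathbf U(F)\rho(g)^*$ for all $g\in\Gamma$ and $F\in\mathcal C$. Then the operator $\mathbf U(W)$ on $\fH$, which acts as $\mathbf U(W_\omega)$ over $\omega$, belongs to $\cG$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:available}, Theorem \ref{thm:test} applies. By the bicommutant theorem, it suffices to show that $\mathbf U(W)$ commutes with every $\Lambda\in\cM'$.

\textbf{Step 1: decomposition of $\Lambda$.} Factor $\rho(\sigma)=\sigma_\cK\otimes\sigma_\cF$ and put $K_\sigma=\Lambda_\sigma\sigma_\cF^{-1}$, so that $\Lambda=\sum_\sigma({\rm Id}\otimes K_\sigma)\rho(\sigma)$.

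For $Z\in\cZ$, the operator $\Sigma(E_{12}\otimes Z)$ belongs to $\fL$. So the $\{1\}$-coefficient $X_\iota=Z^{(\iota(1))}$ is available. By \eqref{eq:commutant}, $K_\sigma$ commutes with every $Z^{(i)}$.

Next fix $\theta\in(0,\pi)^N$. Apply \eqref{eq:commutant} to $X^{S,\theta|S}$ with $\iota=\sigma^{-1}|_S$, and sum over $S$. Writing $W^0$ as a function of $(\beta,\alpha)$, we get
$$\Lambda_\sigma W^0(\theta\circ\sigma,\alpha)=W^0(\theta,\alpha)\Lambda_\sigma .$$
In other words, $K_\sigma$ intertwines the pair $\big(W^0(\theta,\cdot),(\sigma\cdot W^0)(\theta,\cdot)\big)$.

By (W2), analyticity and Fubini's theorem, this pair satisfies the hypothesis of Lemma \ref{lem:intertwine} for almost every $\theta$. Apply that lemma with one such $\theta$. Regard $\varepsilon$ as the element $(\alpha_i,\gamma_i)\mapsto(\varepsilon_i\alpha_i,\varepsilon_i\gamma_i)$ of $\Gamma$, which acts only on $\cF$. Setting $L_g=(K_\sigma)_\varepsilon\,\rho(\varepsilon)$ for $g=\varepsilon\sigma$, we obtain a finite sum
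$$\Lambda=\sum_g({\rm Id}\otimes L_g)\rho(g).$$
Each $L_g$ commutes with all translations in $(\alpha,\gamma)$, and intertwines $\big(W^0(\theta,\cdot),(g\cdot W^0)(\theta,\cdot)\big)$ for every $\theta$.

\textbf{Step 2: each term commutes with $\mathbf U(W)$.} For $F\in\mathcal C$ and $t\in\mathbf T^N$, let $F^t$ be $F$ with its azimuths translated by $t$. Countably many of the functionals
$$\Phi(F)=F(\theta,t)-F(e_z,\dots,e_z)$$
generate the Borel $\sigma$-algebra of $\mathcal C$. Since $L_g$ commutes with translations, it intertwines the pair of functions
\begin{equation}\label{eq:Phi}
(\omega,\alpha)\mapsto\Phi(W_\omega^\alpha),\qquad(\omega,\alpha)\mapsto\Phi((g\cdot W_\omega)^\alpha)
\end{equation}
for each of these functionals. Hence it does so for every bounded Borel $\Phi$ on $\mathcal C$.

Take two basis vectors $\varphi=e_d\otimes e^{\ii(\mu\cdot\alpha+\kappa\cdot\gamma)}$ and $\varphi'=e_{d'}\otimes e^{\ii(\mu'\cdot\alpha+\kappa'\cdot\gamma)}$ of $\cH_N$, and let $\Phi(F)=\langle\varphi,\mathbf U(F)\varphi'\rangle$. Covariance under translations gives $\Phi=0$ if $\kappa\neq\kappa'$, and
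$$\Phi(F^\alpha)=e^{\ii(\mu-\mu')\cdot\alpha}\Phi(F).$$
The operator ${\rm Id}\otimes L_g$ commutes with $|e_d\rangle\langle e_{d'}|$ and with the projection on the Fourier mode $(\mu',\kappa')$. Multiplying \eqref{eq:Phi} by these two operators, we find
$$\Phi(W_\omega)|\varphi\rangle\langle\varphi'|\ ({\rm Id}\otimes L_g)=({\rm Id}\otimes L_g)\ \Phi(g\cdot W_\omega)|\varphi\rangle\langle\varphi'| .$$
Summing over $\varphi,\varphi'$ gives $\mathbf U(W)({\rm Id}\otimes L_g)=({\rm Id}\otimes L_g)\mathbf U(g\cdot W)$. Since $\mathbf U(g\cdot W)\rho(g)=\rho(g)\mathbf U(W)$, the operator $\mathbf U(W)$ commutes with $({\rm Id}\otimes L_g)\rho(g)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Statement (i) holds because $\rho(\Gamma)$ commutes with $H_0$ and $V$.

For (ii), take $\Omega=\{1,\dots,r\}$ with the uniform measure. Let $\cS$ be the closure of the set of propagators on $\fH$ with controls in $\{u_0,u_1\}$. The operators $H-u_0\delta V$ and $H-u_1\delta V$ have compact resolvent, so they are reversible. Hence $\cS$ is a group, and every forward operator is reversible.

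By Lemma \ref{lem:rules}(a), $V$ and $H$ are reversible. The operators $e^{\pm\ii V}$ preserve the Sobolev space $D(H)$, and on it \eqref{eq:conj} gives
$$e^{\ii V}He^{-\ii V}+e^{-\ii V}He^{\ii V}-2H=2A\,\Sigma(\sin^2\beta).$$
So $\Sigma(\sin^2\beta)$ is reversible. Proposition \ref{prop:onebody} yields $\Sigma(\cB)\subset\fL$ and, by subtracting its two operators, $W^0\in\fL$.

Define $\mathbf U(g\cdot W_\omega)=\rho(g)U_\omega\rho(g)^*$ on the $r$ disjoint compact orbits, and $\mathbf U={\rm Id}$ elsewhere. This is well defined because $U_\omega$ commutes with $\rho(\Gamma_{W_\omega})$, and it is continuous on each orbit. By Theorem \ref{thm:covariant}, $\bigoplus_\omega U_\omega\in\cS$, which is the assertion. \qed

\begin{remark}\label{rem:sharp}
If (W1) fails, the propagators are tensor products. They cannot approximate a rotation by $\pi/4$ in the plane of $\phi_0^{\otimes N}$ and $\phi_1^{\otimes N}$, although it commutes with $\rho(\Gamma)$. If $W$ does not depend on $\alpha_1$, the relation found in \cite{CP} survives: for $k_2=\dots=k_N=0$, the dynamics in the sectors $(k_1,m_1)=(0,1)$ and $(1,0)$ agree up to a phase. This excludes the operators that equal $U^{\otimes N}$ on $L^2((S^2)^N)$, with $U$ a non-scalar unitary of $\cK$, and the identity on its complement. These also commute with $\rho(\Gamma)$.
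\end{remark}

\subsection{Proof of Proposition \ref{prop:geometry}}
The function $W_x$ is a polynomial with mean zero. It satisfies (W1) and (W2) because all the matrices $D(x_i-x_l)$ are invertible.

The equality $W_{x'}=g\cdot W_x$ means that
\begin{equation}\label{eq:DD}
D(x'_{\sigma(i)}-x'_{\sigma(l)})=o_iD(x_i-x_l)o_l^T,\qquad i\neq l .
\end{equation}
Multiply each side by its transpose. The matrix $D(v)^2=|v|^{-6}({\rm Id}+3vv^T/|v|^2)$ determines $v$ up to sign, so
$$x'_{\sigma(i)}-x'_{\sigma(l)}=\pm o_i(x_i-x_l).$$
The left side of \eqref{eq:DD} therefore equals $o_iD(x_i-x_l)o_i^T$, and invertibility gives $o_i=o_l$. The sides of a triangle add up to zero in both configurations. If the three signs were not equal, one side would vanish. So the sign does not depend on the pair. The converse is immediate from \eqref{eq:DD}, and (i) is proved.

The maps $y\mapsto\pm oy+v$ are exactly the isometries that send vertical lines to vertical lines. One that preserves the array acts trivially on $(S^2)^N$ only if $o={\rm Id}$ and $\sigma={\rm id}$. It then fixes two distinct points, so it is the identity.

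If a nontrivial such isometry exists, the functions it fixes form a proper nonzero closed invariant subspace. If none exists, $\Gamma_{W_x}$ acts trivially on $L^2((S^2)^N)$. Every unitary of this space, extended by the identity, is then covered by Theorem \ref{thm:main}(ii).

For $N=2$, the point reflection in the midpoint is a symmetry. For $N\geq3$ and almost every $x$, the mutual distances are distinct and $x_1,x_2,x_3$ span a plane that is neither horizontal nor vertical. The first property forces $\sigma={\rm id}$. The second excludes the reflection in that plane, which is the only other isometry fixing the three points. \qed

\begin{remark}
Let $D$ be a positive definite symmetric matrix for which $e_z$ is cyclic. Let $W=\sum n_i\cdot Dn_l$, summed over the edges of a connected graph on $[N]$. Then $W$ is admissible. If $g\in\Gamma_W$, then $\sigma$ is an automorphism of the graph and $o_iDo_l^T=D$ on each edge. So $o_i$ commutes with $D^2$, hence with $D$, and $o_i={\rm Id}$ by cyclicity. For linear rotors with this coupling, one field therefore approximates every unitary commuting with the automorphisms, on every connected graph. The corresponding statement for Ising-coupled qubits is false \cite{GMGZ}.
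\end{remark}

\section{Control of an array with unknown positions}\label{sec:unknown}
For $N\geq3$ and $i\neq l$, the analytic function $h_i-h_l$ is unbounded when a third molecule approaches $x_i$ vertically. The configuration space is connected, so the zero set of $h_i-h_l$ is null. This justifies the assertion on densities in Theorem \ref{thm:unknown}.

Under the hypothesis of that theorem, choose $\eta_0>0$ such that
$$\Omega=\{x:\ |x_i-x_l|\geq\eta_0\ \text{ and }\ |h_i(x)-h_l(x)|\geq\eta_0\ \text{ for all }i\neq l\}$$
has positive probability, at least $1-\epsilon/2$. We equip $\Omega$ with the conditional law and use the setting of Section \ref{sec:onebody}, with $W_\omega=W_x$.

Let $\cS$ be the closure of the set of operators $e^{\ii\theta(x)}\Upsilon^{u,W_x}_T$ on $\fH$, where $u$ is any piecewise constant control and $\theta$ any real Borel function. Real functions of $x$ are then reversible. All the operators $H-u\delta V$ are forward, so $V$ is reversible (divide by $|u|\to\infty$). Dividing \eqref{eq:conj} by $\lambda^2\to\infty$ shows that $\Sigma(\sin^2\beta)$ is forward.

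In general $H$ has no basis of eigenvectors in $\fH$. We must therefore produce $-\Sigma(\sin^2\beta)$ and $-W$ without recurrence of the drift.

\subsection{Switching off the interaction by a strong kick}
After a strong kick the molecules spin rapidly at different speeds, and the dipolar interaction averages out.

\begin{lemma}\label{lem:kick}
For all $\psi\in\fH$ and $T>0$,
$$\lim_{\lambda\to\infty}\ \sup_{0\leq t\leq T}\|(e^{-\ii tH}-e^{-\ii tH_0})e^{-\ii\lambda V}\psi\|=0 .$$
\end{lemma}
\begin{proof}
Let $\|\psi\|=1$ and $\psi_\lambda=e^{-\ii\lambda V}\psi$. Put $W(s)=e^{\ii sH_0}We^{-\ii sH_0}$ and $I(t)=\int_0^tW(s)\,ds$. The operator $\mathsf Q(t)=e^{\ii tH}e^{-\ii tH_0}$ satisfies $\mathsf Q'(t)=\ii\mathsf Q(t)W(t)$ strongly. Integrating by parts,
$$\mathsf Q(t)\psi_\lambda-\psi_\lambda=\ii\mathsf Q(t)I(t)\psi_\lambda+\int_0^t\mathsf Q(s)W(s)I(s)\psi_\lambda\,ds .$$
It therefore suffices to show that $\sup_{t\leq T}\|I(t)\psi_\lambda\|\to0$.

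Consider the joint law of the quantum numbers $j_i,k_i$ in the state $\psi_\lambda$. The law of $k_i$ does not depend on $\lambda$. As in \eqref{eq:conj}, the commuting operators $\lambda^{-2}e^{\ii\lambda V}(J^2)^{(i)}e^{-\ii\lambda V}$ tend to $\sin^2\beta_i$ in the strong resolvent sense. So the joint law of the $j_i/\lambda$ tends to that of the $\sin\beta_i$ in the state $\psi$, which has a density. Hence
\begin{equation}\label{eq:prob}
j_i\to\infty\quad\text{and}\quad|j_i-j_l|\to\infty\quad\text{in probability, for }i\neq l .
\end{equation}

The operator $W$ is a finite sum of terms $c(x)\,\nu^{(i)}\tilde\nu^{(l)}$, where $i\neq l$, $c$ is bounded, and $\nu,\tilde\nu$ are Cartesian components of the axis. By the dipole selection rules \cite{Gordy}, $\nu$ commutes with $k$ and splits as $\nu_{-1}+\nu_0+\nu_1$, where $\nu_p$ changes $j$ by $p$ and $\|\nu_p\|\leq1$. On the level $j\geq1$, the part $\nu_0$ equals $k/(j(j+1))$ times the corresponding component of the angular momentum, and it vanishes for $j=0$. So its norm is at most $|k|/(j+1)$.

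The contribution of $\nu_0^{(i)}\tilde\nu_0^{(l)}$ to $\|I(t)\psi_\lambda\|$ is thus at most $T\|c\|_\infty\|k_i(j_i+1)^{-1}\psi_\lambda\|$. For $(p,q)\neq(0,0)$ we have
$$e^{\ii sH_0}\nu_p^{(i)}\tilde\nu_q^{(l)}e^{-\ii sH_0}=\nu_p^{(i)}\tilde\nu_q^{(l)}e^{\ii s\varpi},\qquad\varpi=2A(pj_i+qj_l)+A(p^2+p+q^2+q).$$
The contribution of this term is at most $\|c\|_\infty\|\min(T,2/|\varpi|)\psi_\lambda\|$. Both multipliers are bounded, and they tend to zero in probability by \eqref{eq:prob}.
\end{proof}

\begin{proposition}\label{prop:revival}
The operator $\Sigma(\sin^2\beta)$ is reversible.
\end{proposition}
\begin{proof}
Since $j(j+1)$ is even, at the time $T_*=\pi/A$ we have
$$e^{-\ii T_*H_0}=e^{-\ii T_*(C-A)\Sigma(k^2)}=:U_*,$$
which commutes with $V$. Fix $s\geq0$. For large $\lambda$, the operator $e^{\ii\lambda V}e^{-\ii(T_*-s/\lambda^2)H}e^{-\ii\lambda V}$ belongs to $\cS$. By Lemma \ref{lem:kick}, it has the same strong limit as
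$$U_*\,e^{\ii\lambda V}e^{\ii sH_0/\lambda^2}e^{-\ii\lambda V}.$$
By \eqref{eq:conj}, this limit is $U_*e^{\ii sA\Sigma(\sin^2\beta)}$. Taking $s=0$ gives $U_*\in\cS$, so $U_*^{-1}\in\cS$ by Lemma \ref{lem:rules}(d). Hence $-\Sigma(\sin^2\beta)$ is forward.
\end{proof}

\subsection{Reversal of the interaction and proof of Theorem \ref{thm:unknown}}
Proposition \ref{prop:onebody} now applies and gives $\Sigma(\cB)\subset\fL$. Since $w_0$ is reversible, $(C-A)\Sigma(k^2)$ is forward, and it is reversible by Lemma \ref{lem:rules}(d). Therefore $W$ is forward.

\textbf{Step 1: the local fields.} Let $B=\sum_az_aE_{aa}$ with $z_a\in[-1,1]$. Choose unit vectors $f_a^+,f_a^-\in\cK$ with pairwise disjoint supports, lying within $\eta$ of $\beta=0$ and $\beta=\pi$ respectively. Define an isometry by
$$Qe_a=\sqrt{\tfrac{1+z_a}2}\,f_a^++\sqrt{\tfrac{1-z_a}2}\,f_a^- .$$
As $\eta\to0$, we have $Q^*(\cos\beta)Q\to B$ and $Q^*(\sin\beta)Q\to0$ in norm. By (F1) and \eqref{eq:dipolar}, the operator
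$$\sum_{i<l}\big(e_z\cdot D(x_i-x_l)e_z\big)B^{(i)}B^{(l)}$$
is forward. For $B=({\rm Id}\pm tE_{11})/2$ it equals
$$\frac14w_0\pm\frac t4\sum_ih_iE_{11}^{(i)}+O(t^2).$$
Subtract $w_0/4$, divide by $t$ and let $t\downarrow0$. Both signs are obtained, so $\sum_ih_iE_{11}^{(i)}\in\fL$.

Repeated commutators with $\Sigma(E_{12}\otimes Z)$ give $\sum_ih_i^n(E_{12}\otimes Z)^{(i)}\in\fL$ for all $n\geq0$ and $Z\in\cZ$. The $h_i$ are bounded on $\Omega$. By (F2) and the monotone class theorem,
\begin{equation}\label{eq:address}
\sum_if(h_i)B^{(i)}\in\fL\quad\text{for all $B\in\cB$ and all bounded Borel $f$}.
\end{equation}

\textbf{Step 2: the echo.} Let $\mathsf P$ be the product of the reflection $\beta\mapsto\pi-\beta$ and of $(-1)^{m-k}$. It is a self-adjoint unitary element of $\cB$, and conjugation by it changes the sign of every component of the axis.

Cover the range of the $h_i$ by finitely many disjoint intervals of length less than $\eta_0$. Let $f$ run over the functions with values in $\{0,1\}$ that are constant on each interval. By \eqref{eq:address} with $B=\pi({\rm Id}-\mathsf P)/2$, the operators
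$$\mathsf P_f=\prod_i(\mathsf P^{(i)})^{f(h_i)}$$
belong to $\cG$. Conjugation by $\mathsf P_f$ multiplies the term $(i,l)$ of $W_x$ by $(-1)^{f(h_i)+f(h_l)}$. For every $x\in\Omega$, the numbers $h_i$ and $h_l$ lie in different intervals, so these signs sum to zero over $f$. Hence
$$-W=\sum_{f\neq0}\mathsf P_fW\mathsf P_f$$
is forward. It follows that $W^0\in\fL$.

\textbf{Step 3: conclusion.} Set $\mathbf U(g\cdot W_x)=\rho(g)U(x)\rho(g)^*$ for all $g$ and all configurations $x$, and $\mathbf U={\rm Id}$ elsewhere in $\mathcal C$. This is well defined by covariance. It is Borel because the continuous map $(g,x)\mapsto g\cdot W_x$ is defined on a $\sigma$-compact metric space, and so has a Borel image and a Borel right inverse.

By Theorem \ref{thm:covariant}, the operator $x\mapsto U(x)$ on $\fH$ belongs to $\cS$. Testing on the vectors $1\otimes\psi$, $\psi\in\Psi$, we find $u$, $T$ and $\theta$ such that
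$$\mathbf E\Big[\sum_{\psi\in\Psi}\|e^{\ii\theta(x)}\Upsilon^{u,W_x}_T\psi-U(x)\psi\|^2\ \Big|\ x\in\Omega\Big]<\frac{\epsilon^3}2 .$$
Markov's inequality and the choice of $\Omega$ complete the proof. \qed

\section{Conclusion}
For a pinned array of at least two identical linear or symmetric polar molecules, the only constraints on approximate control by one linearly polarized field come from the internal rotations of the molecules and the geometric symmetries of the array. When the local fields are distinct and strong pulses are allowed, the geometry need only be known in law.

The proofs give no estimate of the control time, and the number of labels they use grows with the required accuracy. Quantitative bounds in $N$, a bounded-amplitude version of Theorem \ref{thm:unknown}, and arrays of asymmetric molecules are left open.

\end{document}
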